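\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4wide}

\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cU}{\mathcal U}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fn}{\mathfrak n}
\newcommand{\fc}{\mathfrak c}
\newcommand{\dto}{\stackrel{d}{\to}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}{\noindent{\sc Proof:}}{\hfill$\Box$\medskip}

\begin{document}

\title{Mixed normality and efficiency of rank restricted estimators\\ for arbitrary unit root structures}
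\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pseudo maximum likelihood estimation is analyzed for vector autoregressive and state space models under the rank restrictions that define an arbitrary unit root structure (any frequencies, any integration orders). Already for I(2) processes the likelihood is not locally asymptotically mixed normal, so that the usual optimality theory does not apply. It is shown that in the limit the local parameters form a nilpotent group acting on the data. Measured in this group, the estimation error is jointly mixed normal for every unit root structure. For every smooth parameter, on an open dense set of systems, the usual $t$-ratio is asymptotically standard normal and under Gaussian noise the estimator is locally asymptotically minimax. A smooth hypothesis generically defines a Lie algebra, and its likelihood ratio test is asymptotically $\chi^2$ if this algebra is closed under multiplication. In the I(2) model this condition is also necessary for the $\chi^2$ limit to hold for all noise variances.
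\end{abstract}

\section{Introduction}
Let the $s$-dimensional time series $y_t$ be generated by
\begin{equation}\label{eq:model}
\pi(L)y_t=\ve_t,\qquad t=1,\dots,T,
\end{equation}
where $L$ is the backward shift, $\ve_t$ is white noise and $\pi(z)$, $\pi(0)=I$, is a matrix polynomial (VAR model) or a rational function (VARMA or state space model). At each zero $\omega$ of $\det\pi$ on the unit circle there is a local Smith form
\begin{equation}\label{eq:smith}
\pi(z)=E_\omega(z)\Delta_\omega(z)F_\omega(z),\qquad
\Delta_\omega(z)=\diag\big((z-\omega)^{d_1^\omega},\dots,(z-\omega)^{d_s^\omega}\big),
\end{equation}
with $E_\omega,F_\omega$ analytic and nonsingular at $\omega$ and integers $0\le d_1^\omega\le\dots\le d_s^\omega$. The roots $\omega$ and the orders $d_i^\omega$ form the {\em unit root structure}. It describes the integration and polynomial cointegration properties of $y_t$ (Bauer and Wagner, 2012; Franchi and Paruolo, 2019). Prescribing it amounts to a nested sequence of rank restrictions: one in the I(1) model, two in the I(2) model, and so on.

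Bauer (2012) studies reduced rank regression with stationary and I(1) regressors, where the linear combinations selected by the rank restriction may themselves be integrated. With a view to state space models he derives the limit distributions, asks what is gained by the restriction and compares with the fully modified estimators of Phillips (1995). Here these questions are addressed for the whole system \eqref{eq:model}, with all rank restrictions imposed and possibly further ones.

For I(1) systems the answers are classical. The likelihood is locally asymptotically mixed normal (LAMN), the restricted estimator is efficient and tests on the cointegrating vectors are $\chi^2$ (Phillips, 1991; Johansen, 1995; Jeganathan, 1995; for seasonal roots Johansen and Schaumburg, 1999). For I(2) autoregressions the limit distribution is due to Johansen (1997), see also Paruolo (2000), and the likelihood ratio test for the ranks to Nielsen and Rahbek (2007). State space versions of the multiple frequency I(1) and the I(2) model are studied by de Matos Ribeiro (2020) and Matuschek (2021). For higher orders there are regression based procedures (Stock and Watson, 1993; Gregoir, 1999).

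The I(1) arguments for mixed normality and efficiency break down as soon as three different orders occur. In the I(2) model the limits of the superconsistent estimators are, up to linear transformations,
\begin{equation}\label{eq:I2}
[\hat a,\hat b,\hat e]=-\int dB_0Y'\Big(\int YY'\Big)^{-1},\qquad
\hat c=-\int dB_1B_2'\Big(\int B_2B_2'\Big)^{-1},
\end{equation}
where $B_0,B_1,B_2$ are independent Brownian motions and $Y(r)=[B_1(r)',B_2(r)',\int_0^rB_2']'$. Conditioning on $(B_1,B_2)$ makes the first expression Gaussian but fixes the second. Conditioning on $B_2$ alone does not make the first Gaussian. Boswijk (2000) shows that the limiting information is not ancillary, so that the model is not LAMN. He and Johansen (2006) give sufficient conditions for $\chi^2$ inference, and Boswijk (2010) proves mixed normality for the multicointegration parameter, which involves both regressions. Outside the LAMN class Ploberger and Phillips (2012) prove an optimality property of maximum likelihood for losses normalized by the observed information. A minimax bound for ordinary losses appears not to be available even for I(2).

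The main contributions of this paper are as follows.
\begin{itemize}
\item For every unit root structure the limit experiment is identified as a transformation model for a nilpotent group. The group is abelian for I(1) and of Heisenberg type for I(2).
\item The scaled error $\pi_0\hat\pi^{-1}-I$ is shown to be jointly mixed normal. Conditioning is on the residual process instead of the regressors.
\item For smooth parameters a local asymptotic minimax bound is proved at generic points, and the rank restricted estimator attains it.
\item An algebraic criterion for $\chi^2$ limits is given. Every single smooth restriction fulfills it at generic points. In the I(2) model the criterion is shown to be necessary.
\end{itemize}
Three ideas are taken from elsewhere: the conditional distribution of the maximum likelihood estimator in transformation models (Fisher, 1934; Barndorff-Nielsen, 1983), the Hunt--Stein averaging argument (Kiefer, 1957), and the approximation of weighted vector fields by nilpotent groups (Rothschild and Stein, 1976). For submanifolds of stratified groups an analogue of Theorem~\ref{thm:repr}~(II) is due to Magnani and Vittone (2008).

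Section~\ref{sec:est} defines the models and estimators, section~\ref{sec:res} states the results and section~\ref{sec:spec} discusses special cases. Section~\ref{sec:concl} concludes. The proofs are in Appendix~\ref{app:A}, and Appendix~\ref{app:B} lists the notation.

\section{Models and Estimators}\label{sec:est}
The unrestricted model $\cU$ consists of real transfer functions
\begin{equation}\label{eq:ss}
\pi(z)=I-zC(I-z\bar A)^{-1}K,\qquad \pi(z)^{-1}=I+zC(I-zA)^{-1}K,\qquad A=\bar A+KC,
\end{equation}
in one of two versions:
\begin{itemize}
\item[(AR)] All polynomials of degree at most $p$ with $\pi(0)=I$. Here $(\bar A,K)$ is the fixed controllable block shift and $C$ holds the coefficients.
\item[(SS)] All minimal systems of order $n$ such that $\bar A$ has spectral radius less than $1/\rho_1$ and $\max_{|z|\le\rho_1}\|\pi(z)\|<M_1$. The constants $\rho_1>1$ and $M_1<\infty$ are arbitrary.
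\end{itemize}
In both cases $\cU$ is a real analytic manifold in the topology of convergence of the power series coefficients. Its local coordinates are rational functions of finitely many coefficients (Hannan and Deistler, 1988, Chapter 2).

Fix a finite set $\cZ$ on the unit circle, closed under conjugation, and orders $d_i^\omega=d_i^{\bar\omega}$ with maximum $d$. The rank restricted model $\cM$ is the set of $\pi\in\cU$ that have these orders and no other zeros of $\det\pi$ in $|z|\le1$. A {\em submodel} is a set $\cH\subset\cM$ that contains the true system $\pi_0$ and near $\pi_0$ is a smooth embedded submanifold.

Using $\la a_t,b_t\ra=T^{-1}\sum_{t=1}^Ta_tb_t'$ and zero presample values, the pseudo maximum likelihood estimator $\hat\pi_\cH$ is a global minimizer over $\cH$ of
$$
\cL_T(\pi)=T\log\det\la\pi(L)y_t,\pi(L)y_t\ra .
$$
It exists with probability tending to one (Lemma~\ref{lem:argmin}). In the I(1) VAR model $\hat\pi_\cM$ is Johansen's reduced rank regression estimator. Likelihood ratio statistics are written as $LR(\cH|\cH')=\cL_T(\hat\pi_\cH)-\cL_T(\hat\pi_{\cH'})$. The conventional variance estimate for a vector $\psi(\pi)$ of parameters is
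\begin{equation}\label{eq:Vhat}
\hat V=\frac{\partial\psi}{\partial\theta'}
\left[\sum_{t=1}^T\Big(\frac{\partial\pi(L)y_t}{\partial\theta'}\Big)'\hat\Sigma^{-1}\frac{\partial\pi(L)y_t}{\partial\theta'}\right]^{-1}
\Big(\frac{\partial\psi}{\partial\theta'}\Big)' .
\end{equation}
Here $\theta$ denotes local coordinates on $\cH$, the derivatives are taken at $\hat\pi_\cH$ and $\hat\Sigma$ is the residual variance. The matrix $\hat V$ does not depend on the choice of coordinates.

\section{Results}\label{sec:res}
{\bf Assumption P:} The data are generated by \eqref{eq:model} with $\pi=\pi_0\in\cM$ and $y_t=\ve_t=0$ for $t\le0$. The sequence $(\ve_t)_{t\ge1}$ is iid with mean zero, variance $\Sigma>0$ and finite fourth moments. $\Box$

\medskip
Choose $\rho>1$, in case (SS) smaller than $\rho_1$, such that all zeros of $\det\pi_0$ in $|z|\le\rho$ belong to $\cZ$. Let $\cF$ be the space of $s\times s$ matrix functions with real power series coefficients of the form
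$$
f(z)=f_0(z)+\sum_{\omega\in\cZ}\sum_{l=1}^df_{\omega,l}\,u_\omega(z)^l,\qquad u_\omega(z)=\frac z{\omega-z},
$$
where $f_0$ is analytic in $|z|<\rho$, continuous on $|z|\le\rho$ and zero at $z=0$. The norm is $\|f\|=\max_{|z|=\rho}\|f(z)\|$. The double sum is called the principal part, and the {\em order} of $f$ is its largest pole order. Note that $\pi\pi_0^{-1}-I\in\cF$ for all $\pi\in\cU$.

Since $u_\omega(L)^l\ve_t$ is integrated of order $l$, a scaling and a product on $\cF$ are defined by
$$
D_Tf=T^{1/2}f_0+\sum_{\omega,l}T^lf_{\omega,l}u_\omega^l,\qquad
f*g=\sum_{\omega}\sum_{l,m\ge1,\ l+m\le d}f_{\omega,l}\,g_{\omega,m}\,u_\omega^{l+m}.
$$
The product is associative and nilpotent, and each $D_T$ is an automorphism. After adjoining a unit $1$, the set $1+\cF$ is a group. Products of group elements, their inverses and $\exp$ refer to $*$. Further $\bar l:=\max(l,1/2)$.

A tangent vector $\dot\pi$ of a submodel $\cH$ at $\pi$ is represented by the {\em relative change} $\dot\pi\pi^{-1}$. Let $\cR^l_\pi(\cH)$ be the space of relative changes of order at most $l$, and $\cR_\pi^{-1}=\{0\}$. The leading terms at $\pi_0$ form the spaces
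$$
\fh_0=\cR^0_{\pi_0}(\cH),\qquad
\fh_l=\Big\{\sum_\omega f_{\omega,l}u_\omega^l:\ f\in\cR^l_{\pi_0}(\cH)\Big\},\qquad
\fh=\fh_0\oplus\dots\oplus\fh_d,
$$
so that $\dim\fh=\dim\cH$. For $\cH=\cM$ they are denoted by $\fg_l$ and $\fg$. Three notions are needed:
\begin{itemize}
\item $\cH$ is {\em regular} at $\pi_0$ if all dimensions $\dim\cR^l_\pi(\cH)$ are constant for $\pi\in\cH$ near $\pi_0$.
\item $\cH$ is {\em multiplicative} at $\pi_0$ if it is regular and $\fh*\fh\subset\fh$. Then $\exp\fh=1+\fh$.
\item A smooth real function $\psi$ on $\cM$ is {\em regular of order $l$} at $\pi_0$ if its differential vanishes on $\cR_\pi^{l-1}(\cM)$ for all $\pi$ near $\pi_0$, but not on $\cR^l_{\pi_0}(\cM)$. The differential then induces a linear functional on $\fg_l\cong\cR^l_{\pi_0}/\cR^{l-1}_{\pi_0}$. Its extension by zero on the other $\fg_m$ is denoted by $\dot\psi$.
\end{itemize}
Regularity only asks that the ranks of certain smoothly varying matrices be locally constant. Hence every submanifold $\cH$, and every $\psi$ with nonzero differential, is regular on an open dense subset of $\cH$ and $\cM$ respectively. In the real analytic case the exceptional set has measure zero.

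\begin{theorem}\label{thm:repr}
(I) $\cM$ is a real analytic submanifold of $\cU$ and is multiplicative at every point. For $l\ge1$ the space $\fg_l$ consists of all $\sum_\omega f_{\omega,l}u_\omega^l\in\cF$ with
\begin{equation}\label{eq:g}
\big[E_\omega(\omega)^{-1}f_{\omega,l}E_\omega(\omega)\big]_{ij}=0\quad\mbox{unless}\quad l\le d_j^\omega-d_i^\omega .
\end{equation}
Every product in $\fg$ is a sum of commutators. The group $1+\fg$ is abelian if and only if at most two different orders occur at each root.

(II) Let $\cH$ be regular at $\pi_0$. Then $f*g-g*f\in\fh$ for all $f,g\in\fh$. There is a chart $h\mapsto\pi[h]$ from a neighborhood of $0\in\fh$ onto a neighborhood of $\pi_0\in\cH$ such that $\pi_{T,h}:=\pi[D_T^{-1}h]$ satisfies, uniformly for bounded $h$,
\begin{equation}\label{eq:blow}
D_T(\pi_{T,h}\pi_0^{-1}-I)\to\exp(h)-1,\qquad D_T(\pi_0\pi_{T,h}^{-1}-I)\to\exp(-h)-1 .
\end{equation}
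If $\pi_T\in\cH$ and $D_T(\pi_T\pi_0^{-1}-I)$ is bounded along a sequence $T\to\infty$, then eventually $\pi_T=\pi_{T,h_T}$ with bounded $h_T$.

(III) If moreover $\psi$ is regular of order $l$, then $T^{\bar l}(\psi(\pi_{T,h})-\psi(\pi_0))\to\dot\psi(h)$ uniformly for bounded $h$, and $\dot\psi(\fg*\fg)=0$.
\end{theorem}

The limit experiment is described next. Let $W_\omega$ be the Brownian limit of $T^{-1/2}\sum_{t\le rT}\omega^t\ve_t$, $0\le r\le1$, so that $W_{\bar\omega}=\overline{W_\omega}$. For $f_0=\sum_ja_jz^j$ and $g_0=\sum_jb_jz^j$ put $(f_0,g_0)=\sum_j\tr(a_j'\Sigma^{-1}b_j\Sigma)$. Let $Z\in\fg_0$ be standard Gaussian for this inner product and independent of $W=(W_\omega)$, and write $w=(Z,W)$. With $JX(r)=\int_0^rX$ and $^*$ denoting the conjugate transpose, define for $f,g\in\cF$ with $f_0,g_0\in\fg_0$
\begin{align*}
U_\omega(f)&=\sum_{l=1}^df_{\omega,l}J^{l-1}W_\omega,\qquad
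\cI(f,g;w)=(f_0,g_0)+\sum_{\omega\in\cZ}\int U_\omega(f)^*\Sigma^{-1}U_\omega(g),\\
Q(1+f;w)&=2(Z,f_0)+2\sum_{\omega\in\cZ}\int U_\omega(f)^*\Sigma^{-1}dW_\omega+\cI(f,f;w).
\end{align*}
Integrals are over $[0,1]$. The group $1+\fg$ acts on $w$ by
\begin{equation}\label{eq:act}
(1+f)w=\big(Z+f_0,\ (W_\omega+JU_\omega(f))_{\omega\in\cZ}\big).
\end{equation}

\begin{theorem}\label{thm:dist}
Let Assumption P hold and let $\cH$ be multiplicative at $\pi_0$, for example $\cH=\cM$. Let $\hat k$ minimize $Q(k;w)$ over $k\in1+\fh$ and let $\hat w=\hat kw$ be the residual process.

(I) Jointly
$$
D_T(\hat\pi_\cH\pi_0^{-1}-I)\dto\hat k-1,\qquad D_T(\pi_0\hat\pi_\cH^{-1}-I)\dto\Xi:=\hat k^{-1}-1 .
$$
Conditionally on $\hat w$, $\Xi$ is Gaussian on $\fh$ with density proportional to $e^{-\cI(f,f;\hat w)/2}$.

(II) Let the components of $\psi=(\psi_1,\dots,\psi_r)'$ be regular of orders $l_1,\dots,l_r$. Put $D_\psi=\diag(T^{\bar l_i})$ and let $V$ be the variance of $\dot\psi(\Xi)$ given $\hat w$. Then
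$$
\big(D_\psi(\psi(\hat\pi_\cH)-\psi(\pi_0)),\ D_\psi\hat VD_\psi\big)\dto(V^{1/2}N,\ V),
$$
where $N$ is standard normal and independent of $V$. If $\dot\psi$ has rank $r$ on $\fh$, the Wald statistic is asymptotically $\chi^2_r$.
\end{theorem}

Thus mixed normality is restored by measuring the error relative to the estimate instead of relative to the true system. For $\cH=\cM$ part (I) holds at every point, and the rank condition in (II) is automatic for $r=1$. The next theorem shows that this limit cannot be improved.

\begin{theorem}\label{thm:eff}
In the setting of Theorem~\ref{thm:dist} (II) let $\ve_t$ be Gaussian and let $\mE_{T,h}$ denote expectation under $(\pi_{T,h},\Sigma)$. Let the loss $\ell\ge0$ be bounded and uniformly continuous with convex, symmetric sublevel sets. Then every sequence of estimators $\tilde\psi_T$ satisfies
$$
\sup_{c<\infty}\ \liminf_{T\to\infty}\ \sup_{h\in\fh,\ \|h\|\le c}\mE_{T,h}\,\ell\big(D_\psi(\tilde\psi_T-\psi(\pi_{T,h}))\big)\ \ge\ \mE\,\ell(V^{1/2}N).
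$$
The risk of $\psi(\hat\pi_\cH)$ converges to the right hand side uniformly for bounded $h$. If $\cH'\supset\cH$ is also multiplicative, the limiting risk of $\psi(\hat\pi_\cH)$ does not exceed that of $\psi(\hat\pi_{\cH'})$.
\end{theorem}

The bound covers unrestricted least squares and all fully modified estimators. The last theorem concerns testing.

\begin{theorem}\label{thm:test}
Let Assumption P hold.

(I) If $\cH\subset\cH'$ are multiplicative at $\pi_0$, then $LR(\cH|\cH')\dto\chi^2_{\dim\cH'-\dim\cH}$.

(II) $\cH$ is multiplicative in each of the following cases: (a) $\cH$ is regular and at most two different orders occur at each root; (b) $\cH$ is regular and has codimension one in $\cM$; (c) $\cH=\{\pi\in\cM:\psi(\pi)=\psi(\pi_0)\}$, where $\psi$ has $r$ regular components and $\dot\psi$ has rank $r$.

(III) If $\cH$ is regular, then $LR(\cH|\cM)\dto\min_{\exp\fh}Q-\min_{1+\fg}Q$. In the I(2) model ($\cZ=\{1\}$, $d=2$) this limit is $\chi^2$ for all $\Sigma$ if and only if $\cH$ is multiplicative. Otherwise there is a nonempty open set of variances $\Sigma$ for which it is not $\chi^2$ and its mean exceeds $\dim\cM-\dim\cH$.

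(IV) The test of the unit root structure has a limit free of nuisance parameters:
$$
LR(\cM|\cU)\dto\sum_{\omega\in\cZ}\sum_{i=1}^s\big[\tau(B_{\omega,i},Y_{\omega,0})-\tau(B_{\omega,i},Y_{\omega,d_i^\omega})\big].
$$
Here $(B_\omega)$ is distributed as $(W_\omega)$ for $\Sigma=I$, the vector $Y_{\omega,a}$ stacks all $J^{l-1}B_{\omega,j}$ with $1\le l\le d_j^\omega-a$, and $\tau(B,Y)=\int dB\,Y^*(\int YY^*)^{-1}\int Y\,dB^*$, which is zero for empty $Y$.
\end{theorem}

\section{Special Cases}\label{sec:spec}
First let all orders be at most one. Then $\fg*\fg=0$ and $\cI(f,g;\hat w)=\cI(f,g;w)$ for $f,g\in\fg$. The results reduce to the LAMN theory of the I(1) and seasonal models, and Theorem~\ref{thm:test}~(IV) gives a sum of the familiar trace statistic limits.

As a second case consider the I(2) model. In the basis $E_1(1)$, with blocks corresponding to the orders $0,1,2$ and with $u=u_1$, the elements of $\fg_1\oplus\fg_2$ are
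\begin{equation}\label{eq:heis}
f=\left[\begin{array}{ccc}0&au&bu+eu^2\\0&0&cu\\0&0&0\end{array}\right].
\end{equation}
The only nonzero block of $f*\tilde f$ is $e=a\tilde c$. After standardizing the noise, $\hat k-1$ is given by \eqref{eq:I2}, and Theorem~\ref{thm:dist} states that
$$
(\hat a,\ \hat b,\ \hat c,\ \hat e-\hat a\hat c)\quad\mbox{is Gaussian given}\quad(B_1+\hat cJB_2,\ B_2).
$$
For the components estimated at rate $T$ this yields the mixed normality found by Boswijk (2010). The component estimated at rate $T^2$ needs the correction $\hat a\hat c$.

For a regular hypothesis, $\fh_2$ contains the blocks $a\tilde c-\tilde ac$ for all $f,\tilde f\in\fh_1$. The test is $\chi^2$ for all $\Sigma$ exactly if $\fh_2$ contains the blocks $a\tilde c$ themselves. This can fail at every point of a smooth hypothesis. Take a trivariate VAR($p$), $p\ge2$, with orders $(0,1,2)$, and let $\cH$ state that $\pi=E(z)\Delta_1(z)e^{\theta X}$ for some polynomial $E$ and some real $\theta$, where
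$$
X=\left[\begin{array}{ccc}0&1&0\\0&0&1\\0&0&0\end{array}\right],\qquad
e^{\theta X}=\left[\begin{array}{ccc}1&\theta&\theta^2/2\\0&1&\theta\\0&0&1\end{array}\right].
$$
Thus the components of $e^{\theta X}y_t$ are I(0), I(1) and I(2). Since $\theta$ can be read off the row space of $\pi(1)$, $\cH$ is a submanifold. Its relative changes are $\dot EE^{-1}+\dot\theta EXE^{-1}/(z-1)$, so every point is regular and $\fh_2=0$. As $X^2\ne0$, no point is multiplicative.

Next consider arbitrary $d$. If the orders at each root form a set of consecutive integers, \eqref{eq:g} shows that each $\fg_l$, $l\ge2$, is spanned by products. By Theorem~\ref{thm:repr}~(III) every regular parameter then has order zero or one. Hence a fixed parameter is generically estimated at rate $\sqrt T$ or $T$, however large $d$ is. Generic faster rates require a gap in the orders, as for $(0,2)$. Also $\{\pi_0\}$ is always multiplicative, so that $\chi^2$ likelihood regions for the whole system are asymptotically valid at every point of $\cM$.

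Finally let $\cH\subset\cM$ prescribe the rank of a submatrix of the VAR coefficients, which is the system version of the restriction in Bauer (2012). This set is semialgebraic and hence a regular submodel at almost all of its points. If the orders are at most one, or if $\cH$ has codimension one, the restriction can be tested there with $\chi^2$ tables. Under Gaussian noise imposing it then cannot increase the limiting risk for any regular parameter. Note that $\hat\pi_\cH$, unlike a single reduced rank regression, also uses the equations for the regressors.

\section{Conclusions}\label{sec:concl}
The failure of the LAMN property beyond I(1) reflects that the group of local parameters is not commutative. Mixed normality, the validity of conventional standard errors and efficiency nevertheless hold for all unit root structures, in VAR as well as state space models. For a regular hypothesis, $\chi^2$ inference follows from a condition on finitely many matrix products.

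Some questions are left open. Deterministic terms and nonzero initial values have not been included, and necessity in Theorem~\ref{thm:test}~(III) is proved only for I(2). At nonregular points the rescaled hypothesis need not converge to a group. For I(2) the pointwise conditions of Johansen (2006) remain useful there.

\section*{References}
\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Barndorff-Nielsen, O. (1983). On a formula for the distribution of the maximum likelihood estimator. {\em Biometrika} 70, 343--365.
\item Bauer, D. (2012). Asymptotic distribution of estimators in reduced rank regression settings when the regressors are integrated. arXiv preprint.
\item Bauer, D. and M. Wagner (2012). A state space canonical form for unit root processes. {\em Econometric Theory} 28, 1313--1349.
\item Boswijk, H. P. (2000). Mixed normality and ancillarity in I(2) systems. {\em Econometric Theory} 16, 878--904.
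\item Boswijk, H. P. (2010). Mixed normal inference on multicointegration. {\em Econometric Theory} 26, 1565--1576.
\item Chan, N. H. and C. Z. Wei (1988). Limiting distributions of least squares estimates of unstable autoregressive processes. {\em Ann. Statist.} 16, 367--401.
\item Chernoff, H. (1954). On the distribution of the likelihood ratio. {\em Ann. Math. Statist.} 25, 573--578.
\item de Matos Ribeiro, P. (2020). {\em Pseudo Maximum Likelihood Estimation of Cointegrated Multiple Frequency I(1) VARMA Processes Using the State Space Framework}. Dissertation, TU Dortmund.
\item Fisher, R. A. (1934). Two new properties of mathematical likelihood. {\em Proc. Roy. Soc. A} 144, 285--307.
\item Franchi, M. and P. Paruolo (2019). A general inversion theorem for cointegration. {\em Econometric Reviews} 38, 1176--1201.
\item Gregoir, S. (1999). Multivariate time series with various hidden unit roots, Part II. {\em Econometric Theory} 15, 469--518.
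\item Hannan, E. J. and M. Deistler (1988). {\em The Statistical Theory of Linear Systems}. Wiley.
\item Jeganathan, P. (1995). Some aspects of asymptotic theory with applications to time series models. {\em Econometric Theory} 11, 818--887.
\item Johansen, S. (1995). {\em Likelihood-Based Inference in Cointegrated Vector Autoregressive Models}. Oxford University Press.
\item Johansen, S. (1997). Likelihood analysis of the I(2) model. {\em Scand. J. Statist.} 24, 433--462.
\item Johansen, S. (2006). Statistical analysis of hypotheses on the cointegrating relations in the I(2) model. {\em J. Econometrics} 132, 81--115.
\item Johansen, S. and E. Schaumburg (1999). Likelihood analysis of seasonal cointegration. {\em J. Econometrics} 88, 301--339.
\item Karatzas, I. and S. E. Shreve (1991). {\em Brownian Motion and Stochastic Calculus}, 2nd ed. Springer.
\item Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. {\em Ann. Math. Statist.} 28, 573--601.
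\item Magnani, V. and D. Vittone (2008). An intrinsic measure for submanifolds in stratified groups. {\em J. reine angew. Math.} 619, 203--232.
\item Matuschek, L. (2021). {\em Essays on Cointegration Analysis in the State Space Framework}. Dissertation, TU Dortmund.
\item Nielsen, H. B. and A. Rahbek (2007). The likelihood ratio test for cointegration ranks in the I(2) model. {\em Econometric Theory} 23, 615--637.
\item Paruolo, P. (2000). Asymptotic efficiency of the two stage estimator in I(2) systems. {\em Econometric Theory} 16, 524--550.
\item Phillips, P. C. B. (1991). Optimal inference in cointegrated systems. {\em Econometrica} 59, 283--306.
\item Phillips, P. C. B. (1995). Fully modified least squares and vector autoregression. {\em Econometrica} 63, 1023--1078.
\item Ploberger, W. and P. C. B. Phillips (2012). Optimal estimation under nonstandard conditions. {\em J. Econometrics} 169, 258--265.
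\item Rothschild, L. P. and E. M. Stein (1976). Hypoelliptic differential operators and nilpotent groups. {\em Acta Math.} 137, 247--320.
\item Stock, J. H. and M. W. Watson (1993). A simple estimator of cointegrating vectors in higher order integrated systems. {\em Econometrica} 61, 783--820.
\item van der Vaart, A. W. (1998). {\em Asymptotic Statistics}. Cambridge University Press.
\end{list}
\endgroup

\appendix
\section{Proofs}\label{app:A}
Throughout $x(\pi)=\pi\pi_0^{-1}-I$, so that $\pi(L)y_t=\ve_t+x(\pi)(L)\ve_t$. The norm $\|f\|$ is equivalent to $\|f_0\|+\sum\|f_{\omega,l}\|$, because the analytic functions form a closed subspace of finite codimension in $\cF$. A weaker norm is given by $|f|^2=(f_0,f_0)+\sum\|f_{\omega,l}\|^2$. The space $\cF_0=\{f\in\cF:f_0\in\fg_0\}$ is finite dimensional. The symbol $\lambda_T$ stands for positive random variables with $1/\lambda_T=O_P(1)$ and may change from line to line. Statements on samples are understood to hold with probability tending to one.

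\subsection{Preliminary lemmas}
For $f,g\in\cF$ let $a_t(f)=(D_T^{-1}f)(L)\ve_t$ and
$$
S_T(f)=\sum_{t=1}^Ta_t(f)\ve_t',\quad \cI_T(f,g)=\sum_{t=1}^Ta_t(f)'\Sigma^{-1}a_t(g),\quad
q_T(f)=2\tr(\Sigma^{-1}S_T(f))+\cI_T(f,f).
$$

\begin{lemma}\label{lem:mom}
(I) The operator norms of $S_T$ and $\cI_T$ on $\cF$ are $O_P(1)$, and uniformly in $f$
$$\cI_T(f,f)\ge\lambda_T|f|^2-o_P(1)\|f\|^2 .$$
(II) On $\cF_0$ the coefficients of $q_T$ and $\cI_T$ converge jointly in distribution to those of $Q(1+\cdot\,;w)$ and $\cI(\cdot,\cdot\,;w)$. The form $\cI$ is a.s.\ positive definite.
\end{lemma}

\begin{proof}
Since $\omega^tu_\omega(L)b_t=\sum_{j<t}\omega^jb_j$, the variables $X_{\omega,l}(t/T)=T^{1/2-l}\omega^tu_\omega(L)^l\ve_t$ are normalized iterated partial sums of $\omega^t\ve_t$. The martingale functional central limit theorem and the convergence of stochastic integrals (Chan and Wei, 1988, section 2) give jointly
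$$
X_{\omega,l}\Rightarrow J^{l-1}W_\omega,\qquad T^{-1/2}\sum_tX_{\omega,l}(t/T)(\omega^t\ve_t)^*\dto\int J^{l-1}W_\omega\,dW_\omega^* .
$$
Jointly with these, the matrices $T^{-1/2}\sum_t\ve_{t-j}\ve_t'$, $j\ge1$, converge to independent Gaussian matrices with variance $\Sigma\otimes\Sigma$. These are independent of $W$ because $T^{-1}\sum_{t\le rT}\omega^t\ve_{t-j}\to0$.

Approximating by step functions shows that $T^{-1}\sum_tX(t/T)b_t=o_P(1)$ whenever $X$ converges weakly to a continuous process, $\max_{m\le T}\|\sum_{t\le m}b_t\|=o_P(T)$ and $\sum_t\|b_t\|=O_P(T)$. With $b_t=(\omega/\tilde\omega)^t$, $\omega\ne\tilde\omega$, this removes the cross moments between different roots. With $b_t=\omega^{-t}\ve_{t-j}'$ it removes those between principal and analytic parts. Together with the law of large numbers this proves the convergence of all moments when $f_0$ is a polynomial of fixed degree.

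In general the $j$-th coefficient of $f_0$ is bounded by $\rho^{-j}\|f_0\|$. Further $\sum_t\|\ve_{t-j}\|^2\le\sum_t\|\ve_t\|^2$, and $T^{-1/2}\sum_t\ve_{t-j}\ve_t'$ has second moments bounded uniformly in $j$. Truncating $f_0$ at degree $m$ therefore changes $S_T$ and $\cI_T$ by $O_P(\rho^{-m})$ in operator norm, uniformly in $T$. Hence $\cI_T(f,f)$ equals $(f_0,f_0)$ plus its value at the principal part of $f$, up to $o_P(1)\|f\|^2$.

It remains to see that the limit form is a.s.\ positive definite on principal parts. If $U_\omega(f)\equiv0$, the quadratic variation gives $f_{\omega,1}=0$. Differentiating and repeating gives $f_{\omega,l}=0$ for all $l$.
\end{proof}

The next lemma adapts the argument of Chernoff (1954). For a closed set $\cC\subset\cF_0$ write $D_Tx(\cH)\to\cC$ if every point of $\cC$ is a limit of points $D_Tx(\pi_T)$, $\pi_T\in\cH$, and every bounded sequence of such points with $T\to\infty$ has a subsequence converging to a point of $\cC$.

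\begin{lemma}\label{lem:argmin}
Let $\cH$ be a submodel or $\cH=\cU$. Then $\hat\pi_\cH$ exists and $D_Tx(\hat\pi_\cH)=O_P(1)$. If $D_Tx(\cH)\to\cC$, then
$$\cL_T(\hat\pi_\cH)-\cL_T(\pi_0)\dto\min_{f\in\cC}Q(1+f;w),$$
and $D_Tx(\hat\pi_\cH)$ converges in distribution to the minimizer if this is a.s.\ unique. The convergence is joint for finitely many $\cH$ and with Lemma~\ref{lem:mom}.
\end{lemma}

\begin{proof}
For $\pi\in\cU$ put $f=D_Tx(\pi)$, $\Sigma_T=\la\ve_t,\ve_t\ra$ and
$$
N=S_T(f)+S_T(f)'+\sum_ta_t(f)a_t(f)',\qquad M=T^{-1}\Sigma_T^{-1/2}N\Sigma_T^{-1/2}.
$$
Then $\cL_T(\pi)-\cL_T(\pi_0)=T\log\det(I+M)$. For a unit vector $v$ let $f^v=vv'f$. We have $\|f^v\|^2\le c(T+|f^v|^2)$: in case (SS) because $x(\cU)$ is bounded, in case (AR) because $f_0^v$ lies in a fixed finite dimensional space. Lemma~\ref{lem:mom} applied to $f^v$ gives, uniformly in $\pi$ and $v$,
\begin{equation}\label{eq:low}
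v'Nv\ge\lambda_T|f^v|^2-o_P(T).
\end{equation}
In particular $M\ge-o_P(1)I$. On the set where $\cL_T(\pi)\le\cL_T(\pi_0)$ we have $\det(I+M)\le1$ and therefore $M=o_P(1)$. Now \eqref{eq:low} gives $|x(\pi)|\le T^{-1/2}|f|=o_P(1)$. This set thus shrinks to $\pi_0$ in $\cU$, and existence follows from local compactness of $\cH$.

Since $x$ is an immersion of a finite dimensional manifold, $\|x(\pi)\|\le c|x(\pi)|$ near $\pi_0$. Hence $\|f\|\le c|f|$ there, and $q_T(f)\ge\lambda_T\|f\|^2-O_P(1)\|f\|$. Whenever $M=o_P(1)$, expanding the logarithm gives
\begin{equation}\label{eq:exp}
\cL_T(\pi)-\cL_T(\pi_0)=q_T(f)+o_P(1)(\|f\|+\|f\|^2).
\end{equation}
Consequently $D_Tx(\hat\pi_\cH)=O_P(1)$, and also $\hat\Sigma\to\Sigma$ in probability.

On bounded sets \eqref{eq:exp} holds uniformly and $q_T$ is Lipschitz with a constant $O_P(1)$. Bounded parts of $D_Tx(\cH)$ are within distance $o(1)$ of $\cC$ and vice versa. The minimizers of $q_T$ on $\cC\ni0$ are $O_P(1)$. Therefore $\cL_T(\hat\pi_\cH)-\cL_T(\pi_0)=\min_\cC q_T+o_P(1)$, and $D_Tx(\hat\pi_\cH)$ is within $o_P(1)$ of a point of $\cC$ that attains this minimum up to $o_P(1)$. The minimum of a strictly convex quadratic function on a fixed closed set is continuous in the coefficients, and approximate minimizers converge to a unique minimizer. Lemma~\ref{lem:mom}~(II) finishes the proof.
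\end{proof}

The only It\^o integrals in $Q$ are $\int dW_\omega W_\omega^*$. They are regarded as part of $w$ and transformed under \eqref{eq:act} by expanding the product, which adds only Riemann--Stieltjes integrals. Then \eqref{eq:act} is a group action defined path by path, and $Q(k';kw)$ is meaningful for random $k$. For $k=1+f$ and $k'=1+g$ in $1+\fg$, the process $U_\omega(g)$ computed from $kw$ equals $U_\omega(g*k)$ computed from $w$. Since $k'k-1=g*k+f$, expanding squares gives
\begin{equation}\label{eq:coc}
\cI(g,g;kw)=\cI(g*k,g*k;w),\qquad Q(k'k;w)=Q(k';kw)+Q(k;w).
\end{equation}
The drifts $U_\omega(f)$ are adapted and grow linearly in the path. Girsanov's theorem (Karatzas and Shreve, 1991, Theorem 3.5.1 and Corollary 3.5.16), together with a Gaussian shift for $Z$, therefore gives for fixed $k$ and measurable $\Psi\ge0$
\begin{equation}\label{eq:gir}
\mE\big[\Psi(kw)e^{-Q(k;w)/2}\big]=\mE\Psi(w).
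\end{equation}
For nonreal $\omega$ the real and imaginary parts of $W_\omega$ have variance $\Sigma/2$, which is matched by the two terms $\omega,\bar\omega$ in $Q$.

\begin{lemma}\label{lem:cond}
Let $\fh=\fh_0\oplus\dots\oplus\fh_d\subset\fg$ be closed under $*$, and define $\hat k,\hat w,\Xi$ as in Theorem~\ref{thm:dist}. Given $\hat w$, $\Xi$ is Gaussian with density proportional to $e^{-\cI(f,f;\hat w)/2}$. The variable $-Q(\hat k;w)$ is $\chi^2_{\dim\fh}$ and independent of $\hat w$.
\end{lemma}

\begin{proof}
The set $H=1+\fh$ is both a group and an affine space. In particular $\hat k$ is unique. Lebesgue measure $dk$ on $H$ is invariant under multiplication from either side and under inversion, as these maps are triangular with respect to the grading, with diagonal $\pm1$. By \eqref{eq:coc}, for $k\in H$,
\begin{equation}\label{eq:equi}
\hat k(kw)=\hat k(w)k^{-1},\qquad\hat w(kw)=\hat w(w).
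\end{equation}
Thus $\hat k(\hat w)=1$, the linear term of $Q(\cdot\,;\hat w)$ vanishes on $\fh$, and $Q(1+f;\hat w)=\cI(f,f;\hat w)$. Let $\varphi(k|\hat w)$ be the Gaussian density on $H$ proportional to $e^{-Q(k;\hat w)/2}$. From \eqref{eq:coc} we get $Q(k;w)=Q(k\hat k^{-1};\hat w)-Q(\hat k^{-1};\hat w)$, that is
\begin{equation}\label{eq:post}
\varphi(\hat k^{-1}|\hat w)\,e^{-Q(k;w)/2}=\varphi(k\hat k^{-1}|\hat w).
\end{equation}
Insert $1=\int_H\varphi(k^{-1}\hat k^{-1}|\hat w)dk$ and use \eqref{eq:gir}, \eqref{eq:equi} and \eqref{eq:post}. For measurable $\Psi\ge0$ this gives
\begin{align*}
\mE\Psi(\hat k^{-1},\hat w)&=\int_H\mE\big[\Psi(\hat k^{-1},\hat w)\varphi(k^{-1}\hat k^{-1}|\hat w)\big]dk\\
&=\int_H\mE\big[\Psi(k\hat k^{-1},\hat w)\varphi(\hat k^{-1}|\hat w)e^{-Q(k;w)/2}\big]dk
=\mE\int_H\Psi(k,\hat w)\varphi(k|\hat w)dk .
\end{align*}
This is the first claim. The second follows from $-Q(\hat k;w)=Q(\hat k^{-1};\hat w)=\cI(\Xi,\Xi;\hat w)$.
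\end{proof}

\subsection{Proof of Theorem~\ref{thm:repr}}
(I) Let $\pi\in\cM$. The first step is the following property:
\begin{quote}
(S) For all analytic matrix germs $R_\omega$ at $\omega\in\cZ$, symmetric under conjugation, there is a tangent vector $\dot\pi$ of $\cU$ such that $(\dot\pi-R_\omega)\pi^{-1}$ is analytic at each $\omega$.
\end{quote}
By \eqref{eq:smith} the principal parts at $\omega$ of $r\pi^{-1}$, with $r$ an analytic row vector, form a complex space of dimension $m_\omega=\sum_id_i^\omega$. Since $\det\pi=\det(I-zA)/\det(I-z\bar A)$, the left generalized eigenspace of $A$ for the eigenvalue $1/\omega$ has the same dimension. Varying only $C$ in \eqref{eq:ss} gives
$$\dot\pi\pi^{-1}=-z\dot C(I-zA)^{-1}K.$$
For a row $c$ in this eigenspace, $zc(I-zA)^{-1}K$ vanishes at zero and has no pole on the Riemann sphere other than $\omega$. If it has no pole at $\omega$ either, it is zero, and controllability gives $c=0$. The map from $c$ to the principal part is thus injective and hence onto. Summing over $\omega$ row by row gives a real $\dot C$ and proves (S).

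A function has the orders $d_i^\omega$ if and only if its Taylor polynomial modulo $(z-\omega)^{d+1}$ lies in the orbit of $\Delta_\omega$ under left and right multiplication by invertible Taylor polynomials (real ones for real $\omega$). Indeed a remainder can be absorbed into $E_\omega$, since $(z-\omega)^{d+1}\Delta_\omega^{-1}$ vanishes at $\omega$. The orbit is semialgebraic and homogeneous and hence an embedded analytic manifold. Its tangent space at $\pi$ consists of all $P\pi+\pi\tilde P$ with $P,\tilde P$ analytic.

By (S) the map from $\cU$ to the Taylor polynomials at the roots with ${\rm Im}\,\omega\ge0$ is transversal to the product of the orbits. By Rouch\'e's theorem no further zeros of $\det\pi$ enter the disc near a point of $\cM$. Thus $\cM$ is an analytic submanifold. A relative change $f$ of $\cU$ is tangent to $\cM$ if and only if $f=P+\pi\tilde P\pi^{-1}$ near each $\omega$, that is
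\begin{equation}\label{eq:pole}
[E_\omega^{-1}fE_\omega]_{ij}\mbox{ has a pole of order at most }\max(d_j^\omega-d_i^\omega,0)\mbox{ at }\omega .
\end{equation}
By (S) all principal parts satisfying \eqref{eq:pole} occur. Taking leading terms gives \eqref{eq:g}. The resulting dimensions do not depend on $\pi$, so $\cM$ is regular.

The pattern \eqref{eq:g} is closed under multiplication, and no terms of degree above $d$ arise. In the basis $E_\omega(\omega)$ it is spanned by matrix units $e_{ij}$ with $d_i^\omega<d_j^\omega$. A nonzero product $e_{ij}e_{jm}$ requires $d_i^\omega<d_j^\omega<d_m^\omega$, and then $e_{jm}e_{ij}=0$. This proves the remaining claims.

\medskip
(II) The relative changes depend smoothly on $\pi$ as elements of $\cF$, since $\pi$ is nonsingular on $|z|=\rho$. By regularity the spaces $\cR^l_\pi(\cH)$ form nested smooth bundles. Choose smooth vector fields $X_i$ on $\cH$ near $\pi_0$ and integers $m_i$ such that $X_i\pi=f^i(\pi)\pi$ and the $f^i(\pi)$ with $m_i\le l$ are a basis of $\cR_\pi^l(\cH)$. The leading terms $\gamma_i\in\fh_{m_i}$ of the $f^i(\pi_0)$ are a basis of $\fh$.

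The bracket $[X_i,X_j]$ is tangent to $\cH$ and has the relative change
\begin{equation}\label{eq:br}
X_if^j-X_jf^i+f^jf^i-f^if^j .
\end{equation}
Since $f^j(\pi)$ has order at most $m_j$ for all $\pi$, so has $X_if^j$. For $m_i,m_j\ge1$ the function \eqref{eq:br} thus has order at most $m_i+m_j$, and its term of this degree is $\gamma_j*\gamma_i-\gamma_i*\gamma_j$. Products with elements of $\fh_0$ vanish. Hence $\fh$ is closed under commutators.

For $f\in\cF$ write $f_\omega(\zeta)=\sum_lf_{\omega,l}\zeta^l$, and let $z_{T,\omega}(\zeta)=\omega T\zeta/(1+T\zeta)$, so that $u_\omega(z_{T,\omega}(\zeta))=T\zeta$. The following criterion will be used:
\begin{quote}
(C) Let $g_T,f\in\cF$. If $g_T(z_{T,\omega}(\zeta))\to f_\omega(\zeta)$ uniformly on $|\zeta|=1$ for all $\omega$, and $T^{1/2}g_T\to f_0$ uniformly on $|z|=\rho$, then $D_Tg_T\to f$.
\end{quote}
Indeed, for large $T$ the function $g_T(z_{T,\omega}(\zeta))$ is analytic in $1\le|\zeta|<\infty$ and its Laurent coefficient at $\zeta^l$, $l\ge1$, is $T^l(g_T)_{\omega,l}$. These coefficients converge by Cauchy's formula. The principal part of $g_T$ is then $O(1/T)$ on $|z|=\rho$, which gives the convergence of the analytic part.

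For $h=\sum h_i\gamma_i$ let $\pi[h]$ be the point reached at time one by the flow of $\sum h_iX_i$ started at $\pi_0$. This is a chart. Let $\pi^\tau$, $0\le\tau\le1$, be the path leading to $\pi_{T,h}$. For bounded $h$ it tends uniformly to $\pi_0$. For each fixed $z$ the matrix $R_\tau=\pi^\tau\pi_0^{-1}$ solves
$$
\frac{dR_\tau}{d\tau}=M_\tau R_\tau,\qquad R_0=I,\qquad M_\tau=\sum_iT^{-\bar m_i}h_if^i(\pi^\tau).
$$
At $z=z_{T,\omega}(\zeta)$ we have $T^{-\bar m_i}f^i(\pi^\tau)\to(\gamma_i)_\omega(\zeta)$, which is zero for $m_i=0$. Thus $M_\tau\to h_\omega(\zeta)$, and Gronwall's inequality gives $R_1^{\pm1}\to e^{\pm h_\omega(\zeta)}$. On $|z|=\rho$ the function $T^{1/2}M_\tau$ tends to the analytic part of $h$, and so do $\pm T^{1/2}(R_1^{\pm1}-I)$. Now (C) proves \eqref{eq:blow}, also for real $T\to\infty$. The same limits give
\begin{equation}\label{eq:der}
D_T\big[T^{-\bar m_i}f^i(\pi_{T,h})\,\pi_{T,h}\pi_0^{-1}\big]\to\gamma_i*\exp(h).
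\end{equation}

Finally let $D_Tx(\pi_T)$ be bounded. Then $\pi_T\to\pi_0$, so that $\pi_T=\pi[\eta_T]$ with $\eta_T\to0$. Suppose that $\|D_T\eta_T\|\to\infty$ along a subsequence. Choose real numbers $S=S(T)$ with $\|D_S\eta_T\|=1$. Then $S\to\infty$ and $T/S\to\infty$, and along a further subsequence $D_S\eta_T\to h\ne0$. By \eqref{eq:blow}, $D_Sx(\pi_T)\to\exp(h)-1\ne0$. Hence $D_Tx(\pi_T)=D_{T/S}D_Sx(\pi_T)$ is unbounded, a contradiction. In particular it has been shown that
\begin{equation}\label{eq:set}
D_Tx(\cH)\to\exp\fh-1 .
\end{equation}

(III) The functions $X_i\psi$ with $m_i<l$ vanish identically near $\pi_0$. Therefore, as $\pi\to\pi_0$ and $T\to\infty$,
\begin{equation}\label{eq:dpsi}
T^{\bar l-\bar m_i}(X_i\psi)(\pi)\to\dot\psi(\gamma_i)\quad\mbox{for all }i .
\end{equation}
Integration along $\pi^\tau$ proves the first claim. For the second use the vector fields of $\cM$. If $m_i,m_j\ge1$ and $m_i+m_j=l$, then $X_i\psi=X_j\psi=0$ near $\pi_0$ and hence $[X_i,X_j]\psi=0$. By \eqref{eq:br}, $\dot\psi$ vanishes on all commutators, and by (I) on all products. \hfill$\Box$

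\subsection{Proof of Theorem~\ref{thm:dist}}
(I) Here $\exp\fh-1=\fh$. Lemma~\ref{lem:argmin} and \eqref{eq:set} give $D_Tx(\hat\pi_\cH)\dto\hat k-1$. By Theorem~\ref{thm:repr}~(II), $\hat\pi_\cH=\pi_{T,h_T}$ with $h_T=O_P(1)$, and \eqref{eq:blow} shows $\exp(h_T)\dto\hat k$. The second limit in \eqref{eq:blow} and Lemma~\ref{lem:cond} prove the claim.

(II) Since $\dot\psi$ vanishes on products, $\dot\psi(k):=\dot\psi(k-1)$ satisfies $\dot\psi(kk')=\dot\psi(k)+\dot\psi(k')$ and $\dot\psi(\exp h)=\dot\psi(h)$. Therefore
$$
D_\psi(\psi(\hat\pi_\cH)-\psi(\pi_0))\dto\dot\psi(\hat k)=-\dot\psi(\Xi),
$$
which given $\hat w$ is normal with mean zero and variance $V$.

Evaluate \eqref{eq:Vhat} in the basis $T^{-\bar m_i}X_i$ of the tangent space at $\hat\pi_\cH$. The derivative of the residual in direction $i$ is $a_t(g)$, where $g$ is the left hand side of \eqref{eq:der} at $h=h_T$. By Lemma~\ref{lem:mom}, the consistency of $\hat\Sigma$ and \eqref{eq:coc}, the $(i,j)$ entry of the matrix in square brackets converges to
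$$\cI(\gamma_i*\hat k,\gamma_j*\hat k;w)=\cI(\gamma_i,\gamma_j;\hat w).$$
This is the inverse of the conditional variance of the coordinates of $\Xi$. By \eqref{eq:dpsi} the columns of $D_\psi\,\partial\psi/\partial\theta'$ converge to $\dot\psi(\gamma_i)$. All limits hold jointly, and $V>0$ a.s.\ under the rank condition. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:eff}}
The likelihood ratio of $\pi_{T,h}$ to $\pi_0$ equals $e^{-q_T(D_Tx(\pi_{T,h}))/2}$. By Lemma~\ref{lem:mom} and \eqref{eq:blow} it converges in distribution, uniformly for bounded $h$, to $e^{-Q(k;w)/2}$ with $k=\exp h$. By \eqref{eq:gir} this limit has mean one.

Let $h_T\to h$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), \eqref{eq:equi} and \eqref{eq:gir}, the risk of $\psi(\hat\pi_\cH)$ at $\pi_{T,h_T}$ converges to
$$
\mE\big[\ell(\dot\psi(\hat kk^{-1}))e^{-Q(k;w)/2}\big]=\mE\,\ell(\dot\psi(\hat k))=\mE\,\ell(V^{1/2}N).
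$$
This proves the uniform convergence of the risk. Since $k\in1+\fh'$, the same calculation shows that the limiting risk of $\psi(\hat\pi_{\cH'})$ does not depend on $h\in\fh$. The last claim of the theorem thus follows from the lower bound.

For the lower bound let $H=1+\fh$ and $A_c=1+D_c\{f\in\fh:\|f\|\le1\}$, with volume $|A_c|$. The maximal risk over $\exp h\in A_c$ is at least the Bayes risk for $k=\exp h$ uniform on $A_c$. By Theorem~\ref{thm:repr}~(III), the uniform continuity of $\ell$, the continuous mapping theorem and Fatou's lemma, the lower limit of this Bayes risk is at least
\begin{equation}\label{eq:bayes}
|A_c|^{-1}\,\mE\inf_a\int_{A_c}\ell(a-\dot\psi(k))e^{-Q(k;w)/2}dk .
\end{equation}
Let $\mu_w$ be the probability measure on $H$ with density proportional to $e^{-Q(k;w)/2}$. By \eqref{eq:post} it is the law of $\kappa\hat k$, where $\kappa$ has the conditional density $\varphi(\cdot|\hat w)$. Under $\mu_w$ the vector $\dot\psi(k)$ is therefore Gaussian with variance $V$. Anderson's lemma (van der Vaart, 1998, Lemma 8.5) gives for all $a$
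$$\int_H\ell(a-\dot\psi(k))d\mu_w\ge r(\hat w):=\mE[\ell(V^{1/2}N)|\hat w].$$
With $\bar\ell=\sup\ell$ it follows that
$$
\int_{A_c}\ell(a-\dot\psi(k))d\mu_w\ \ge\ \big[r(\hat w)-\bar\ell\mu_w(H\setminus A_c)\big]^+\ \ge\ \mu_w(A_c)\big[r(\hat w)-\bar\ell\mu_w(H\setminus A_c)\big].
$$
Multiply by the normalizing constant of $\mu_w$ and apply \eqref{eq:gir}, noting that $\mu_{k^{-1}w}$ is the law of $\kappa\hat kk$. This shows that \eqref{eq:bayes} is at least
$$
\mE r(\hat w)-\frac{\bar\ell}{|A_c|}\int_{A_c}\mP(\kappa\hat kk\notin A_c)dk
=\mE r(\hat w)-\frac{\bar\ell}{|A_1|}\int_{A_1}\mP\big(D_c^{-1}(\kappa\hat k)\,k\notin A_1\big)dk .
$$
The equality uses that $D_c$, extended by $D_c1=1$, is a group automorphism. As $c\to\infty$ we have $D_c^{-1}(\kappa\hat k)\to1$, so the integrand tends to zero in the interior of $A_1$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:test}}
(I) Let $\delta(w)=-\min_{1+\fh}Q(\cdot\,;w)$ and define $\delta'(w)$ likewise for $\fh'\supset\fh$. By Lemma~\ref{lem:argmin} the limit is $\delta'(w)-\delta(w)$. Since $\hat k\in1+\fh'$, \eqref{eq:coc} gives $\delta'(w)=\delta(w)+\delta'(\hat w)$. By Lemma~\ref{lem:cond} the two summands are independent, $\delta(w)$ is $\chi^2_{\dim\fh}$ and $\delta'(w)$ is $\chi^2_{\dim\fh'}$. Dividing the characteristic functions proves the claim.

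\medskip
(II) In each case it is shown that $\fg*\fg\subset\fh$. In case (a) all products vanish. In case (b), $\fh$ is a Lie subalgebra of codimension one in a nilpotent Lie algebra. It is therefore an ideal and contains all commutators, and hence all products. In case (c) the components of order above $l$ impose no restriction on $\cR^l_\pi(\cM)$. The others have independent differentials on this space at $\pi_0$, as is seen by restricting a linear relation to the lowest order occurring in it. The same then holds near $\pi_0$. Hence $\cH$ is a regular submodel of codimension $r$. As $\fh\subset\ker\dot\psi$, counting dimensions gives $\fh=\ker\dot\psi\supset\fg*\fg$.

\medskip
(III) The limit follows from Lemma~\ref{lem:argmin} and \eqref{eq:set}, and sufficiency from (I). Let now $\cZ=\{1\}$, $d=2$, and let $\cH$ be regular but not multiplicative. Then all three orders occur. For $0<\epsilon\le1$ choose
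$$\Sigma=E_1(1)\diag(\epsilon^{-2}I,I,I)E_1(1)'.$$
The space $\fh$ does not depend on $\Sigma$. It will be shown that
\begin{equation}\label{eq:mean}
\mE\big[-\min_{\exp\fh}Q\big]=\dim\fh-\nu\epsilon^2+o(\epsilon^2)\quad\mbox{with }\nu>0 .
\end{equation}
By Lemma~\ref{lem:cond} the mean of the limit of $LR(\cH|\cM)$ then exceeds $\dim\fg-\dim\fh$ and is not an integer, for small $\epsilon$. The mean is continuous in $\Sigma$, because the minimum is pathwise continuous and $0\le-\min_{\exp\fh}Q\le-\min_{1+\fg}Q$ gives uniform integrability. So \eqref{eq:mean} proves the claim.

{\em Step 1: the set $\exp\fh$.} The part $\fh_0$ separates and contributes $\dim\fh_0$ to \eqref{eq:mean}. It is omitted from now on, as is $\fg_0$. Use the coordinates \eqref{eq:heis}. Let $\fn\subset\fh$ consist of the elements with $c=0$, let $\fc$ be the space of $c$-blocks of $\fh_1$, and choose a linear map $\sigma:\fc\to\fh_1$ such that $\sigma(c)$ has the block $c$. For $n\in\fn$ we have $\fg*n=0$, and hence $n*\sigma(c)$ is a commutator and lies in $\fn$. Therefore
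$$
\exp\fh-1=\big\{n+\sigma(c)+\tfrac12\sigma(c)*\sigma(c):\ n\in\fn,\ c\in\fc\big\}.
$$
Modulo $\fn$ the product $\sigma(c)*\sigma(\tilde c)$ is symmetric in $c$ and $\tilde c$, and it is not identically zero as $\fh$ is not closed under $*$. By polarization, $\sigma(c)*\sigma(c)\notin\fn$ for almost all $c\in\fc$.

{\em Step 2: concentrating out $\fn$.} In the rest of this part $|\cdot|$ and $(\cdot,\cdot)$ refer to $L^2[0,1]$. With independent standard Brownian motions $B_0,B_1,B_2$ and $U(f)=aB_1+bB_2+eJB_2$,
$$
Q(1+f)=2\epsilon\int U(f)'dB_0+\epsilon^2|U(f)|^2+2\int(cB_2)'dB_1+|cB_2|^2 .
$$
Equip $\fc$ with the norm $|c|:=|cB_2|$ and let $\hat c\in\fc$ minimize the last two terms. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $U(\fn)$ in $U(\fg)$, and put
$$\Phi(c)=\Pi U\big(\sigma(c)+\tfrac12\sigma(c)*\sigma(c)\big).$$
Define $\eta$ in the range of $\Pi$ by $(\eta,v)=\int v'dB_0$ for all $v$ in this range. Given $(B_1,B_2)$ it is standard Gaussian. Minimizing over $n$ and completing the square in $c$ gives $-\min_{\exp\fh}Q=\chi+R_\epsilon$, where $\mE\chi=\dim\fn+\dim\fc=\dim\fh$ and
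$$
R_\epsilon=\max_{c\in\fc}\big\{-|c-\hat c|^2-2\epsilon(\eta,\Phi(c))-\epsilon^2|\Phi(c)|^2\big\}.
$$

{\em Step 3: expansion in $\epsilon$.} By the Karhunen--Lo\`eve expansion, $\int B_2B_2'$ dominates multiples of Wishart matrices with arbitrarily many degrees of freedom. Its inverse thus has moments of all orders, and so do the coefficients of the polynomial $\Phi$ in the norm chosen on $\fc$. Comparing a maximizer $c_\epsilon$ with $\hat c$ gives
$$
|c_\epsilon-\hat c|^2\le|\eta+\epsilon\Phi(\hat c)|^2-|\eta+\epsilon\Phi(c_\epsilon)|^2 .
$$
This first shows $|c_\epsilon-\hat c|\le|\eta|+|\Phi(\hat c)|$. The mean value theorem on this ball then shows $|c_\epsilon-\hat c|\le\epsilon\Lambda$, where $\Lambda$ does not depend on $\epsilon$ and has moments of all orders. Substituting $c=\hat c+\epsilon v$, the variables $\epsilon^{-2}[R_\epsilon+2\epsilon(\eta,\Phi(\hat c))]$ are therefore dominated by an integrable variable and converge to
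$$
\max_v\big\{-|v|^2-2(\eta,\nabla\Phi(\hat c)v)\big\}-|\Phi(\hat c)|^2 .
$$
Since $\mE(\eta,\Phi(\hat c))=0$, it follows, with $\|\cdot\|_{Fr}$ the Frobenius norm, that
\begin{equation}\label{eq:R}
\epsilon^{-2}\,\mE R_\epsilon\to\mE\|\nabla\Phi(\hat c)\|_{Fr}^2-\mE|\Phi(\hat c)|^2 .
\end{equation}

{\em Step 4: the sign.} Given $B_2$, the regression coefficient $\hat c$ is standard Gaussian in $\fc$ and independent of the residual $\tilde B_1=B_1+\hat cJB_2$. Define $\tilde U$ like $U$ with $\tilde B_1$ in place of $B_1$. Then $U(f)=\tilde U(f-f*\sigma(\hat c))$. Hence $U(\fn)=\tilde U(\fn)$ and $U(\fg)=\tilde U(\fg)$, so that $\Pi$ depends only on $(\tilde B_1,B_2)$. The same holds for the linear map $\alpha(c)=\Pi\tilde U(\sigma(c))$ and the symmetric bilinear map $\beta(c,\tilde c)=\Pi\tilde U(\sigma(c)*\sigma(\tilde c))$. Now
$$
\Phi(c)=\alpha(c)+\tfrac12\beta(c,c)-\beta(c,\hat c),\qquad
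\nabla\Phi(\hat c)=\alpha,\qquad\Phi(\hat c)=\alpha(\hat c)-\tfrac12\beta(\hat c,\hat c).
$$
Given $(\tilde B_1,B_2)$ the third moments of $\hat c$ vanish and $|\alpha(\hat c)|^2$ has mean $\|\alpha\|^2_{Fr}$. The limit in \eqref{eq:R} thus equals $-\nu$ with $\nu=\mE|\beta(\hat c,\hat c)|^2/4$. By the last argument in Lemma~\ref{lem:mom}, $\tilde U$ is a.s.\ injective on the elements with $c=0$. Step 1 therefore gives $\beta(\hat c,\hat c)\ne0$ a.s., which proves \eqref{eq:mean}.

\medskip
(IV) Let $\mathcal V\subset\cF$ be the space of principal parts of the germs $R_\omega\pi_0^{-1}$ in (S). The principal part $v$ of $x(\pi)$ lies in $\mathcal V$ for all $\pi\in\cU$. By (S) the map $\pi\mapsto v$ is a submersion at $\pi_0$, and by \eqref{eq:pole} the kernel of its differential is $\fg_0$. Hence $\cU$ has local coordinates $(g,v)\in\fg_0\times\mathcal V$ in which the analytic part of $x(\pi)$ is $g+O(\|v\|+\|g\|^2)$. Boundedness of $D_Tx(\pi)$ forces $v=O(1/T)$ and $g=O(T^{-1/2})$. Choosing a basis of $\mathcal V$ adapted to the orders shows that $D_T\mathcal V$ converges to the space $\mathfrak u$ of its leading terms. Consequently $D_Tx(\cU)\to\fg_0\oplus\mathfrak u$. By \eqref{eq:smith}, $\mathfrak u$ is given by \eqref{eq:g} with $l\le d_j^\omega$ in place of $l\le d_j^\omega-d_i^\omega$.

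Both patterns are unchanged if $E_\omega(\omega)$ is multiplied from the right by a nonsingular upper triangular matrix. By the QR decomposition it can thus be assumed that $E_\omega(\omega)E_\omega(\omega)^*=\Sigma$. With $B_\omega=E_\omega(\omega)^{-1}W_\omega$ the minimization of $Q$ splits into regressions of $dB_{\omega,i}$. The regressors are $Y_{\omega,0}$ for $\cU$ and $Y_{\omega,d_i^\omega}$ for $\cM$. The contribution of $\fg_0$ cancels, and Lemma~\ref{lem:argmin} gives the result. \hfill$\Box$

\section{Collection of notation}\label{app:B}
\begin{tabular}{ll}
$\cU\supset\cM\supset\cH$ & unrestricted model, rank restricted model, submodel\\
$\cZ$, $d_i^\omega$, $d$ & unit roots, orders at $\omega$, largest order\\
$\cL_T$, $\hat\pi_\cH$, $\hat V$ & criterion, estimator, variance estimate\\
$\cF$, $f_0$, $f_{\omega,l}$ & space of relative errors, analytic part, pole coefficients\\
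$x(\pi)$ & relative error $\pi\pi_0^{-1}-I$\\
$D_T$, $*$, $\bar l$ & scaling, product on $\cF$, $\max(l,1/2)$\\
$\cR^l_\pi(\cH)$ & relative changes $\dot\pi\pi^{-1}$ of order at most $l$\\
$\fg$, $\fh$ & leading terms for $\cM$ and $\cH$ at $\pi_0$\\
$\pi_{T,h}$, $\dot\psi$ & local alternatives, leading part of the differential of $\psi$\\
$w$, $Q$, $\cI$ & data, criterion and information in the limit experiment\\
$\hat k$, $\hat w$, $\Xi$ & limit estimator, residual $\hat kw$, error $\hat k^{-1}-1$
\end{tabular}

\end{document}
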